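# What is tolerance to malicious noise worth against nasty noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Huang, Malkin and Servedio showed that malicious and nasty noise are equivalent for efficient distribution-independent learning. Under a fixed distribution, they showed that the tolerable rates can differ by any constant factor. We determine how much nasty noise a fixed-distribution learner can always be made to tolerate.

Suppose that a polynomial-time learner over $\{\pm1\}^d$ uses $m$ examples, tolerates malicious noise at rate $\eta$, and fails with probability $\delta\ge e^{-\eta m}/3$. The answer is

$$\Theta\left(\frac1m\left(\log\frac1\delta+\frac{\log d}{\log(1/\max(\eta,1/m))}\right)\right).$$

Two black-box transformations attain this rate for every samplable distribution. It is optimal if exponentially secure pseudorandom functions exist. Our results have three consequences.

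1. A class tolerates constant-rate nasty noise efficiently if and only if it tolerates constant-rate malicious noise efficiently with $\mathrm{poly}(d)+O(\log(1/\delta))$ examples.
2. The generic $(\log m)/m$ tolerance of Kearns and Li, which extends to distribution-independent nasty noise, fails for nasty noise under the uniform distribution. The correct rate there is $1/m$.
3. Assuming only one-way functions, a class can tolerate malicious noise at rate $0.49$ and fail to tolerate nasty noise at rate $m^{-0.99}$.

The lower bounds rest on an unconditional construction. Every class of polynomial-size circuits becomes efficiently learnable with $49\%$ malicious noise once each concept is altered on an inverse-polynomial fraction of its inputs.

## 1 Introduction

An adversary who tampers with a training set can insert examples, and it can suppress them. In Valiant's *malicious noise* model [Val85] the corrupted positions are chosen at random, so in effect the adversary can only insert. In the *nasty noise* model of Bshouty, Eiron and Kushilevitz [BEK02] it chooses the positions, so it can do both. For learners with unlimited time, the difference affects the achievable error only by a constant factor.

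Blanc, Huang, Malkin and Servedio [BHMS26] compared the models for efficient learners. They converted any distribution-independent learner for malicious noise into one for nasty noise at the same rate. Assuming one-way functions, they also separated the models under the uniform distribution. Their class is hard at a small constant nasty rate $\nu$ and easy at malicious rate $\Theta(\nu\log(1/\nu))$.

**This paper: the exchange rate.** In that separation the ratio of the two rates grows only as both tend to zero. It leaves room for a general theorem that turns constant malicious tolerance into constant nasty tolerance. In the other direction, we know of no general guarantee for a fixed distribution beyond the trivial one, that a sample of size $m$ is probably untouched by noise of rate $o(1/m)$.

> **Question:** Suppose we know only a fixed-distribution learner's sample size, running time, confidence and malicious noise rate. What is the largest nasty noise rate that it can always be made to tolerate?

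The question is of interest even for noise-free learners. Kearns and Li [KL93] made every efficient $m$-example learner tolerate malicious noise at rate $\Omega((\log m)/m)$, and their argument works for a fixed distribution. The extension to nasty noise in [BHMS26] requires distribution independence.

### 1.1 Overview of results

Throughout, $\eta$ denotes a malicious rate and $\nu$ a nasty rate.

**The optimal rate.** For $d\le m\le\mathrm{poly}(d)$, $0\le\eta\le0.49$ and $e^{-\eta m}/3\le\delta\le1/3$, define

$$\nu^*=\frac1m\left(\log\frac1\delta+\frac{\log d}{\log(1/\max(\eta,1/m))}\right).\tag{1}$$

**Theorem 1** (The exchange rate, informal version of Theorem 7.1). *Under a samplable distribution, every efficient learner with parameters $m,\eta,\delta$ yields an efficient learner for nasty noise at rate $\Omega(\nu^*)$. If exponentially secure pseudorandom functions exist, this is false for every rate $\omega(\nu^*)$, even under the uniform distribution.*

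Take $\delta$ constant. Then $\nu^*=\Theta(1/m)$ when $\eta=0$, so the Kearns–Li theorem fails for fixed-distribution nasty noise. When $\eta$ is constant, $\nu^*=\Theta((\log m)/m)$. Tolerating even $49\%$ malicious noise is therefore worth exactly a logarithmic factor.

The two terms of (1) come from different transformations.

**Trading confidence for tolerance.** The first transformation has a converse. Together they describe when constant malicious tolerance does give constant nasty tolerance.

**Theorem 2** (A characterization, informal version of Theorem 4.1). *Fix any distribution. Up to an arbitrarily small constant change in the error, the following are equivalent for a class $\mathcal C$.*

- *$\mathcal C$ is efficiently learnable with nasty noise at some constant rate.*
- *$\mathcal C$ is efficiently learnable with malicious noise at some constant rate, using $\mathrm{poly}(d)+O(\log(1/\delta))$ examples for confidence $1-\delta$.*

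This additive dependence on $\log(1/\delta)$ is the one that empirical risk minimization achieves. So the two noise models come apart at constant rates exactly when efficient learners cannot match it.

**Trading time for tolerance.** The second transformation works at every time scale, and its exponent is sharp.

**Theorem 3** (The cost in time, informal version of Theorems 5.1 and 7.2). *Let $\lambda=\max(\eta,\nu)$. Up to polynomial factors, an $m$-example learner for $\eta$-malicious noise can be made to tolerate $\nu$-nasty noise with slowdown*

$$\big(O(1/\lambda)\big)^{\nu m+O(\sqrt{\nu m})}.$$

*If some pseudorandom function admits no attack much faster than key search, then for $\lambda=o(1)$ a slowdown of $(1/\lambda)^{(1-o(1))\nu m}$ can be necessary.*

**Any class can be made learnable.** The lower bounds come from the following construction, which needs no assumption.

**Theorem 4** (Informal version of Theorem 6.1). *Take any class of polynomial-size circuits, any $\nu\ge1/\mathrm{poly}(d)$, and any family of $2^{\mathrm{poly}(d)}$ distributions without heavy points. Each concept can be changed on probability mass at most $\nu$ so that one efficient algorithm learns the resulting class with $49\%$ malicious noise, under every distribution in the family.*

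A nasty adversary at rate $\nu$ can undo the changes. Any class that is hard to learn without noise therefore gives a separation, and worst-case hardness suffices. The family may consist of all distributions without heavy points that have samplers of size $d^{100}$. Thus the equivalence of [BHMS26] can fail even for learners that handle a very broad range of unknown distributions.

### 1.2 Related work

The closest work is [BHMS26]. We follow its plan of hiding a pseudorandom function's key in labels that a nasty adversary can wipe out. We also use its reduction from adaptive to non-adaptive noise, which builds on Blanc and Valiant [BV25]. That paper gives a sufficient condition for a small gap between the rates, namely that the learner ignores contradictory examples. At constant rates, the condition in Theorem 2 is both necessary and sufficient.

Blanc [Bla26] determined the optimal error in both models, matching a lower bound of Cesa-Bianchi et al. [CDF+99] for malicious noise. We use his algorithm for hypothesis selection. Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] attain the optimal fixed-distribution nasty error efficiently, given an optimization oracle or suitable polynomial approximators.

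Several of our ideas have precedents elsewhere.

- Placing marks by hashing successive prefixes of a message, against a jammer who can add marks but cannot erase them, is the idea of the concurrent codes of Baird, Bahn and Collins [BBC07]. We need a version that uses limited independence and withstands an unbounded adversary. Its guarantee resembles that of extractor codes [TZ04], and its counting test resembles the watermark detector of [KGW+23].
- Links between very high confidence and robustness are known in mean estimation [DKP20, HLZ20] and in privacy [GH22]. Concentration in Hamming distance was applied to data poisoning in [MDM19].
- Repeating a learner until it receives a lucky sample is the method of [KL93]. Adding random label noise as a defense appears in randomized smoothing [RWRK20].

### 1.3 Future work

A round trip through Theorem 4.1 turns rate $\nu$ into $\Omega(\nu^2)$, and we do not know whether this loss is necessary. For constant $\eta$, we determine the exponent in Theorem 3 only up to a constant factor. Finally, our classes depend on a randomly chosen seed of polynomial length, and an explicit construction would be preferable.

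## 2 Technical Overview

### 2.1 Proof sketch for Theorem 2

A clean sample misses a given set of mass $\nu$ with probability about $e^{-\nu m}$. A learner whose failure probability is much smaller than this must succeed even when that happens. It therefore tolerates suppression, and its malicious tolerance takes care of insertion.

Conversely, a nasty-noise learner succeeds throughout a Hamming neighborhood of a constant fraction of clean samples. By concentration of measure, these neighborhoods cover all but an exponentially small fraction of samples.

### 2.2 Proof sketch for the transformation in Theorem 3

Repetition alone cannot work, since the suppressed region may never appear in the data. We let the learner poison its own sample, replacing a $\lambda$ fraction of it by fresh points with random labels. Correct examples from the suppressed region now arrive at $\lambda/2$ times their proper rate. With probability roughly $\lambda^{\nu m}$ enough of them arrive anyway. The remaining injected examples are noise that the original learner tolerates.

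### 2.3 Proof sketch for Theorem 4 and the lower bounds

Split the description of a concept into short blocks. Hash each prefix of blocks to a sparse set of labeled points, and overwrite the concept on those points. Every true prefix then agrees with noticeably many clean examples, and a malicious adversary cannot remove them.

The adversary can make false prefixes look plausible. However, a sample has only $O(md)$ bits, and we show that no sample supports more than $O(md)$ prefixes. The learner can therefore list them block by block.

Each marked example carries a constant number of bits in this construction. For small $\eta$ we instead place positive marks in a region that is otherwise negative. Only $O(\lambda m)$ positive examples can appear there, so each marked example carries about $\log(1/\lambda)$ bits. This gives a key of length about $\nu m\log(1/\lambda)$, matching Theorem 3.

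## 3 Definitions and preliminaries

The domain is $X=\{\pm1\}^d$, with $d$ sufficiently large, and $\log$ is base two. Inequalities between measures hold pointwise.

### 3.1 Learning

For a distribution $D$ and concept $c$, let $D_c$ be the law of $(x,c(x))$ for $x\sim D$. An *$(\varepsilon,\delta)$-learner* outputs, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\varepsilon$. Hypotheses may be randomized, and time bounds also cover their evaluation. We use three noise models.

- **$\eta$-malicious noise.** Examples arrive in order. Each is drawn from $D_c$, except that independently with probability $\eta<1/2$ it is chosen by an adversary who knows the past.
- **$\nu$-nasty noise.** The adversary sees $m$ draws from $D_c$ and replaces a subset of its choice. The size of the subset must have marginal law $\mathrm{Bin}(m,\nu)$.
- **$\nu$-TV noise.** Examples are independent draws from some $D'$ with $d_{\mathrm{TV}}(D',D_c)\le\nu$.

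Each adversary can imitate lower rates, since it need not use its whole budget. A malicious adversary can produce independent draws from $(1-\eta')D_c+\eta'O$, for any distribution $O$ and any $\eta'\le\eta$. A nasty adversary can relabel the sample by any $c'$ with $D(c\ne c')\le\nu$.

Learners may use $\mathrm{poly}(d)$ bits of advice. Our transformations add no advice, and the learners in our separations use it only for the parameters and hash seed that define the class.

**Fact 3.1** ([BHMS26, Section 4.1], using [BV25]). *Suppose $A$ is an $n$-example $(\varepsilon,\delta)$-learner for $\nu$-TV noise. Running $A$ on a random $n$-element subsample of $O(n^4d^2/\beta^4)$ examples gives an $(\varepsilon,\delta+\beta)$-learner for $\nu$-nasty noise.*

Write $\varepsilon_\eta=\eta/(2(1-\eta))$. This is the best error that can be guaranteed for general classes under malicious noise [CDF+99, Bla26]. Note that $\varepsilon_{0.49}<0.481$.

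**Fact 3.2** ([Bla26, Theorem 1], for a finite class). *Fix $\eta_0<1/2$. Given a list of $L$ efficiently evaluable functions that contains the target, one can $(\varepsilon_\eta+\varepsilon,\delta)$-learn with malicious noise at any rate $\eta\le\eta_0$. This takes $O(\log(L/\delta)/\varepsilon^2)$ examples and time $\mathrm{poly}(d,L,1/\varepsilon,\log(1/\delta))$.*

Here the optimization oracle is implemented by scanning the list. Blanc's algorithm returns a mixture of majorities of seven list members with the required error on the uncorrupted examples. The stated dependence on $\delta$ follows from Hoeffding's inequality and a union bound over these $L^7$ majorities.

### 3.2 Tools from probability

Let $Y$ be a sum of independent Bernoulli variables and let $0<\gamma\le1$. We use the following Chernoff bounds.

- If $\mathbb EY\ge\mu$, then $\Pr[Y\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.
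- If $\mathbb EY\le\mu$, then $\Pr[Y\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$, and $\Pr[Y\ge\theta]\le(e\mu/\theta)^\theta$ for $\theta\ge\mu$.

**Fact 3.3** ([BR94]). *Let $r\ge4$ be even. If $Y$ is a sum of $r$-wise independent $[0,1]$-valued variables and has mean $\mu$, then $\Pr[|Y-\mu|\ge t]\le8((r\mu+r^2)/t^2)^{r/2}$.*

**Fact 3.4** ([Tal95, Proposition 2.1.1]). *If $S$ consists of $M$ independent draws from a distribution, then its Hamming distance to a set $G$ satisfies $\Pr[\mathrm{dist}(S,G)\ge t]\le e^{-t^2/M}/\Pr[S\in G]$.*

### 3.3 Keyed families and pseudorandom functions

A *keyed family* is a family $\{f_w:X\to\{\pm1\}\}_{w\in\{0,1\}^k}$ for which $(w,x)\mapsto f_w(x)$ has circuits of size $\mathrm{poly}(d)$. One-way functions yield pseudorandom keyed families with $k=d$ [GGM86, HILL99]. For both notions we mean security against polynomial-size circuits.

The tight lower bounds use short keys and need a quantitative assumption.

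**Assumption $\mathrm{PRF}(\alpha)$**, for $0<\alpha\le1$. There is a polynomial-time function $F(w,z)\in\{\pm1\}$, with $k$-bit keys and $k$-bit inputs, such that the following holds for each $\alpha'<\alpha$. No oracle algorithm with time $2^{\alpha'k}$ and $2^{o(k)}$ bits of advice distinguishes $F(w,\cdot)$, for random $w$, from a random function with advantage $1/2$ for infinitely many $k$.

Exponential security means $\mathrm{PRF}(\alpha)$ for some $\alpha>0$. The case $\alpha=1$ says that key search is essentially the best attack.

## 4 Trading confidence for tolerance: Proof of Theorem 2

**Theorem 4.1.** *Fix a class $\mathcal C$ and a distribution $D$.*

*(a) Suppose $A$ is an $m$-example, time-$T$, $(\varepsilon,\delta)$-learner for $\eta$-malicious noise. If $\nu\le\eta$ and $\delta e^{2\nu m}\le1/4$, then there is an $(\varepsilon,1/3)$-learner for $\nu$-nasty noise with time $T+\mathrm{poly}(d,m)$.*

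*(b) Suppose $A$ is an $n$-example, time-$T$, $(\varepsilon,1/3)$-learner for $\nu$-nasty noise. For each $\delta\le1/3$ there is an $(\varepsilon+2\nu,\delta)$-learner for $(\nu/4)$-malicious noise. It uses $n+O(\log(1/\delta)/\nu^2)$ examples and time $\mathrm{poly}(d,T,1/\nu,\log(1/\delta))$.*

To deduce Theorem 2, suppose a malicious-noise learner uses $m_0+a\ln(1/\delta)$ examples and time $\mathrm{poly}(d,\log(1/\delta))$, where $m_0=\mathrm{poly}(d)$ and $a\ge1$. Choose $\ln(1/\delta)=m_0+3$, so that $m\le2a\ln(1/\delta)$. For

$$\nu=\min(\eta,1/(8a))$$

we have $\delta e^{2\nu m}\le\sqrt\delta\le1/4$, and part (a) applies. The other direction is part (b), after decreasing $\nu$ as much as desired.

*Proof of (a).* Let $d_{\mathrm{TV}}(D',D_c)\le\nu$. Scale the measure $\min(D',D_c)$ down to a measure $K$ of mass $1-\nu$, and write

$$D_c=K+R,\qquad D'=K+N.\tag{2}$$

The removed part $R$ and the new part $N$ each have mass $\nu$.

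A malicious adversary can produce draws from $P=(1-\nu)D_c+N$. Since $P\ge(1-\nu)D'$, the product measures satisfy $(D')^m\le(1-\nu)^{-m}P^m\le e^{2\nu m}P^m$. So $A$ fails on draws from $D'$ with probability at most $1/4$. Apply Fact 3.1 with $\beta=1/12$. ∎

*Proof of (b).* Let $M=n+\lceil C\log(1/\delta)/\nu^2\rceil$ for a large constant $C$. Let $A'$ run $A$ on a random $n$-element subsample of $M$ examples. A random subsample of a nasty sample is a nasty sample of the same rate [BHMS26, Section 3.2.3]. Hence $A'$ is also an $(\varepsilon,1/3)$-learner for $\nu$-nasty noise.

For a clean sample $S$ of size $M$, define

$$\phi(S)=\min_{S':\ \mathrm{dist}(S,S')\le3\nu M/4}\Pr[A'(S')\text{ has error at most }\varepsilon].$$

A nasty adversary that draws its budget independently of $S$ can reach the minimizer with probability at least $0.99$. Therefore $\mathbb E\phi(S)\ge0.65$, and the set $G=\{S:\phi(S)\ge1/3\}$ has probability at least $1/3$.

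By Fact 3.4, a clean sample lies within distance $\nu M/4$ of $G$, except with probability $3e^{-\nu^2M/16}$. Malicious noise at rate $\nu/4$ changes at most $\nu M/2$ positions, except with probability $e^{-\nu^2M/8}$. So with probability at least $1-\delta/3$ the observed sample lies within $3\nu M/4$ of $G$. In that case each run of $A'$ on it succeeds with probability at least $1/3$.

Run $A'$ on this one sample $O(\log(1/\delta))$ times, so that some run succeeds except with probability $\delta/3$. Test the resulting hypotheses on $O(\log(1/\delta)/\nu^2)$ further examples. Except with probability $\delta/3$, at most a $\nu/2$ fraction of these are corrupted, and before corruption every empirical error is within $\nu/2$ of the true error. The empirically best hypothesis then has error at most $\varepsilon+2\nu$. ∎

## 5 Trading time for tolerance: Proof of the first part of Theorem 3

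**Theorem 5.1.** *Let $D$ be samplable in polynomial time, and let $A$ be an $m$-example, time-$T$, $(\varepsilon,1/3)$-learner for $\eta$-malicious noise under $D$. Given $1/m\le\nu\le1/4$, put*

$$\lambda=\max(\eta,\nu),\qquad s=\nu m+1,\qquad\Gamma=(5e^5/\lambda)^{s+3\sqrt s}.$$

*For every $\varepsilon'>0$ there is an $(\varepsilon+2\nu+\varepsilon',1/3)$-learner for $\nu$-nasty noise. It uses $\mathrm{poly}(d,m,1/\varepsilon')$ examples and time $\Gamma\cdot T\cdot\mathrm{poly}(d,m,1/\varepsilon')$.*

We first work with TV noise, so examples come from some $D'$ as in (2). Let $B$ be the law of a draw from $D$ with a uniformly random label. The learner can sample $B$, and $B\ge D_c/2$.

A *pool* consists of $n=100m^2$ draws from $D'$. Let $\widehat G$ be its empirical distribution. A *trial* runs $A$, for at most $T$ steps, on $m$ independent draws from

$$Q=(1-\lambda)\widehat G+\lambda B.$$

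The trial succeeds if its output has error at most $\varepsilon$.

**Lemma 5.2.** *With probability at least $0.48$ over the pool, a trial succeeds with probability at least $2/(9\Gamma)$.*

*Proof of Theorem 5.1 assuming Lemma 5.2.* Draw six pools and perform $\lceil25\Gamma\rceil$ trials on each. Each pool yields a success with probability at least $0.47$, so all six fail with probability less than $0.03$.

Choose the best resulting hypothesis on $O(\log\Gamma/\varepsilon'^2)$ further examples. Errors under $D'$ and $D_c$ differ by at most $\nu$. By Hoeffding's inequality and a union bound, the chosen hypothesis has error at most $\varepsilon+2\nu+\varepsilon'$ with overall probability at least $0.9$.

Since $\log\Gamma=O(m\log m)$, we have used only $\mathrm{poly}(m,1/\varepsilon')$ examples. Fact 3.1 completes the proof. ∎

### 5.1 Proof of Lemma 5.2

We construct a distribution $P$ on which $A$ is likely to succeed, and then compare $P^m$ with $Q^m$.

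**Repairing the pool.** View each pool element as *good* with probability $1-\nu$, in which case it is drawn from $K/(1-\nu)$. Otherwise it is drawn from $N/\nu$. Let $\widehat\nu$ be the fraction of elements that are not good, and let $\widehat K$ give mass $1/n$ to each good element. Define

$$\widehat R=(\widehat\nu/\nu)R,\qquad P=(1-\eta)(\widehat K+\widehat R)+\eta B.$$

One can sample $\widehat K+\widehat R$ as follows. Choose a pool index uniformly. Return that element if it is good, and otherwise return a fresh draw from $R/\nu$. Averaged over the pool, distinct indices give independent draws from $D_c$.

Among $m$ draws, an index repeats with probability at most $m^2/(2n)=0.005$. So the average of $P^m$ over pools is within total variation distance $0.005$ of $((1-\eta)D_c+\eta B)^m$, which a malicious adversary can produce.

The average success probability of $A$ on $P^m$ is therefore at least $0.66$. With probability at least $0.49$ over the pool, it is at least $1/3$. By Chebyshev's inequality, $\widehat\nu\le\nu+1/m$ except with probability $0.01$. Fix a pool with both properties. Then $\widehat\nu m\le s$ and $\widehat\nu\le2\nu$.

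**Changing the measure.** Since $(1-\nu)(1-\eta)\le1-\lambda$ and $\eta\le\lambda$, we have

$$(1-\nu)P\le Q+\widehat R.\tag{3}$$

Also $\widehat R\le2D_c\le4B\le(4/\lambda)Q$. On the support of $Q$, put $r=\widehat R/Q$ and $Y=\ln(1+r)$. Then $0\le Y\le\ell$, where $\ell=\ln(5/\lambda)$.

Using (3) and the inequality $(1+r)\ln(1+r)\le r(1+\ell)$, we get

$$\mathbb E_PY\le\frac{\mathbb E_Q[(1+r)\ln(1+r)]}{1-\nu}\le(1+2\nu)(1+\ell)\widehat\nu\le(\ell+3)\widehat\nu.$$

The last step uses $\nu(1+\ell)\le\nu(1+\ln(5/\nu))\le1$, which holds for $\nu\le1/4$.

Under $P^m$, the sum $\sum_iY(z_i)$ thus has mean at most $(\ell+3)s$. Because $Y^2\le\ell Y$, its variance is at most $(\ell+3)^2s$. With probability at least $8/9$ the sum is at most $(\ell+3)(s+3\sqrt s)$. For such samples $z$, (3) gives

$$\frac{P^m(z)}{Q^m(z)}\le e^{2\nu m}\exp\Big(\sum_iY(z_i)\Big)\le\Gamma.$$

Under $P^m$, this bound holds and $A$ succeeds with probability at least $1/3-1/9=2/9$. Under $Q^m$, the same event has probability at least $2/(9\Gamma)$. ∎

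**Remark 5.3.** The proof uses only that $A$ tolerates independent label flips at rate $\eta/2$. In view of Section 7, at constant confidence malicious tolerance guarantees no more nasty tolerance than this benign property does.

## 6 Making any class learnable: Proof of Theorem 4

A family of distributions is *flat* if no member gives any point mass more than $d^{-\omega(1)}$.

**Theorem 6.1.** *Fix $\eta_0<1/2$. Let $\{f_w\}$ be a keyed family with $k$-bit keys, let $\nu\ge1/\mathrm{poly}(d)$, and let $\mathfrak D$ be a flat family of at most $2^{\mathrm{poly}(d)}$ distributions. There is a keyed family $\mathcal C=\{c_w\}$ with the following properties.*

*(a) $D(c_w\ne f_w)\le\nu$ for every $w$ and every $D\in\mathfrak D$.*

*(b) One algorithm $(\varepsilon_\eta+\varepsilon,1/3)$-learns $\mathcal C$ under every $D\in\mathfrak D$, at every malicious rate $\eta\le\eta_0$. It uses $O(k/\nu+(\log d)/\varepsilon^2)$ examples and time $\mathrm{poly}(d,1/\varepsilon)$.*

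**Corollary 6.2.** *Assume one-way functions exist. Fix $0<a<1$ and a family $\mathfrak D$ as above. For some $m=\mathrm{poly}(d)$, there is a class that one efficient $m$-example algorithm learns to error $\varepsilon_\eta+0.001$, under every $D\in\mathfrak D$ and at every malicious rate $\eta\le0.49$. Under no $D\in\mathfrak D$ does this class have an efficient $(0.49,1/3)$-learner for nasty noise at rate $m^{-1+a}$.*

### 6.1 The code

In this section and the next, $J,b,m,1/p$ and $1/\gamma$ are at most $\mathrm{poly}(d)$.

Split a key into $J$ blocks of $b$ bits. Strings of at most $J$ blocks form a $2^b$-ary tree whose root is the empty string. A *node* is a nonempty string in this tree, and the *prefixes* of a node are the nodes on its path from the root, including itself.

Let $H$ assign to each node $u$ and point $x$ a value $H(u,x)\in\{+1,-1,\bot\}$, with probabilities $p,p,1-2p$. We take these values to be $t$-wise independent, for a sufficiently large $t=\mathrm{poly}(d)$. A random polynomial over a large binary field gives such an $H$, with polynomial seed length and evaluation time. This rounds $p$ by an exponentially small amount, which the slack in our estimates absorbs.

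For a set $Z$ of distinct labeled examples, define

$$\mathrm{score}_Z(u)=|\{(x,y)\in Z:H(u,x)=y\}|.$$

Given a threshold $\theta$, a node *survives* if each of its prefixes has score at least $\theta$. Put $L=(d+2)m+d$.

**Lemma 6.3** (Few nodes survive). *Let $n\le m$. Suppose that every sum of independent Bernoulli variables with mean at most $pn$ reaches $\theta$ with probability at most $2^{-b-4}$. Then with probability at least $1-2^{-d}$ over $H$, every $Z$ with $|Z|\le n$ has fewer than $L$ surviving nodes.*

*Proof.* Fix $Z$. The score of a node is a sum of independent indicators, one for each point occurring in $Z$, and its mean is $p|Z|$. If $t\ge Lm$, the scores of any $L$ nodes are independent.

If at least $L$ nodes survive, then some subtree consists of the root and exactly $L$ surviving nodes. Such a subtree is determined by listing, in breadth-first order, which children of each vertex it contains. The number of these subtrees is at most

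$$\binom{2^b(L+1)}L\le(6\cdot2^b)^L.$$

So the probability that $L$ nodes survive is at most $(6\cdot2^b\cdot2^{-b-4})^L\le2^{-L}$. There are at most $2^{(d+2)m}$ choices of $Z$, and a union bound finishes the proof. ∎

When this conclusion holds, breadth-first search lists all surviving keys in time $2^b\mathrm{poly}(d)$. It holds for every $Z$, so the adversary may know $H$.

**Lemma 6.4** (Marked sets have their expected mass). *Let $\mathfrak D$ be as in Theorem 6.1. For each node $u$, let $M_u\subseteq X$ be a set in which membership of $x$ is determined by $x$ and the values $H(u',x)$ for prefixes $u'$ of $u$. Suppose that $\mathbb E_HD(M_u)\ge1/\mathrm{poly}(d)$ for all $u$ and all $D\in\mathfrak D$. Then with probability at least $1-2^{-d}$, every $D(M_u)$ is within a factor $1\pm\gamma$ of its expectation.*

*Proof.* Choose an even $r=\mathrm{poly}(d)$ with $r\ge Jb+\log|\mathfrak D|+d+4$, and let $t\ge rJ$. For fixed $u$ and $D$, the variables

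$$\frac{D(x)\mathbf 1[x\in M_u]}{\max_zD(z)},\qquad x\in X,$$

lie in $[0,1]$ and are $r$-wise independent. By flatness, their sum has mean $\mu=d^{\omega(1)}$. Hence $(r\mu+r^2)/(\gamma\mu)^2\le1/4$, and Fact 3.3 bounds the deviation probability by $8\cdot2^{-r}$. Take a union bound over the at most $2^{Jb+1}|\mathfrak D|$ pairs $(u,D)$. ∎

### 6.2 The concept class and its learner

**Proposition 6.5.** *For each $\eta_0<1/2$ there is a constant $C$ with the following property. Let $\{f_w\}$ be a keyed family with $Jb$-bit keys, and let $\mathfrak D$ be as in Theorem 6.1. Suppose that*

$$\nu\le1/C\qquad\text{and}\qquad\nu m/J\ge C\big(b+\log(2J/\delta)\big).$$

*Then some keyed family $\{c_w\}$ satisfies Theorem 6.1(a) and has the following decoder. Given $m$ examples under any $D\in\mathfrak D$, with malicious noise at rate at most $\eta_0$, the decoder runs in time $2^b\mathrm{poly}(d)$. It outputs at most $L$ keys, which include the target's key with probability at least $1-\delta$.*

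*Proof.* Set

$$\gamma=\frac{1-2\eta_0}{10},\qquad p=\frac\nu{4J},\qquad\mu=pm,\qquad\theta=(1+3\gamma)\mu.$$

We take $C$ large enough that $\nu\le\gamma$.

**The class.** To define $c_w(x)$, find the shortest prefix $u$ of $w$ with $H(u,x)\ne\bot$, and output $H(u,x)$. If there is none, output $f_w(x)$.

Let $M_u$ be the set of $x$ for which $H(u,x)\ne\bot$ and $H(u',x)=\bot$ for all shorter prefixes $u'$. Whenever $u$ is a prefix of $w$, we have $c_w(x)=H(u,x)$ on $M_u$. Each $x$ belongs to $M_u$ with probability between $2p(1-\nu/2)$ and $2p$.

A sum of independent indicators with mean at most $\mu$ reaches $\theta$ with probability at most $e^{-3\gamma^2\mu}\le2^{-b-4}$. We can therefore fix $H$ satisfying Lemma 6.3, with $n=m$, and Lemma 6.4. In particular $D(c_w\ne f_w)\le2pJ(1+\gamma)\le\nu$.

**The decoder.** Let $Z$ be the set of distinct examples received, and list the surviving keys. It remains to show that the target's key $w$ survives.

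Fix a prefix $u$ of $w$. Call an example *useful* if it is uncorrupted, its point lies in $M_u$, and that point has not appeared earlier. Each useful example adds one to $\mathrm{score}_Z(u)$. Conditioned on the past, the next example is useful with probability at least

$$(1-\eta_0)\Big(D(M_u)-m\max_xD(x)\Big)\ge2p(1-\eta_0)(1-2\gamma)\ge(1+6\gamma)p.$$

The score thus stochastically dominates a binomial variable with mean $(1+6\gamma)\mu$. Since $(1-\gamma)(1+6\gamma)\ge1+3\gamma$, it falls below $\theta$ with probability at most $e^{-\gamma^2\mu/2}\le\delta/J$. A union bound over the $J$ prefixes completes the proof. ∎

*Proof of Theorem 6.1.* Decrease $\nu$ by a constant factor if necessary. Take $b=\lceil\log(2k)\rceil$ and $J=\lceil k/b\rceil$, padding keys with zeros. Proposition 6.5 applies with $\delta=0.1$ and $m=O(k/\nu)$. Discard incorrectly padded keys from its list. Then apply Fact 3.2 to the listed concepts, using further examples. ∎

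### 6.3 Hardness under nasty noise

Let $X_0$ be an efficiently recognizable set with $D(X_0)\le2^{-7}$, possibly empty. Write $f^0$ for the function that equals $-1$ on $X_0$ and $f$ elsewhere.

**Lemma 6.6.** *Suppose that $D(c_w\ne f_w^0)\le\nu=o(1)$ for every $w$, and that $\{c_w\}$ has a time-$T$, $(0.49,1/3)$-learner for $\nu$-nasty noise. Then there is an oracle algorithm, using samples from $D$ and time $T\cdot\mathrm{poly}(d)$, that accepts every $f_w$ with probability at least $2/3-o(1)$. It makes at most $T$ training queries and $d$ test queries. It accepts a random function with probability at most $o(1)+q$, where $q$ is the probability that some test query repeats an earlier query.*

*Proof.* Given an oracle $f$, run the learner on draws from $D$ labeled by $f^0$. Compare its hypothesis with $f$ on $d$ fresh draws from $D$ conditioned to lie outside $X_0$. Accept if the empirical error is at most $0.497$.

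If $f=f_w$, the training sample is a legal nasty corruption of a sample for $c_w$. With probability at least $2/3$, the error on the test distribution is at most $(0.49+\nu)/(1-2^{-7})<0.495$. If $f$ is random and no test query is a repeat, the test labels are independent fair coins. Hoeffding's inequality gives both claims. ∎

*Proof of Corollary 6.2.* Apply Theorem 6.1 to a pseudorandom family with $k=d$, taking $\nu=d^{-j}$ for an integer $j\ge1/a$. Then $m=\Theta(d^{j+1})$ and $\nu\le m^{-1+a}$.

Suppose there were an efficient nasty-noise learner, and apply Lemma 6.6 with $X_0=\varnothing$. Flatness gives $q=o(1)$. By averaging, we can fix the samples from $D$ as advice. The resulting circuit contradicts pseudorandomness. ∎

**Remark 6.7.** The proofs need point masses to be smaller only than a particular inverse polynomial. Under the uniform distribution, we may therefore let $H$ read only the first $O(\log d)$ coordinates, and form $Z$ from the projected examples. Then $c_w$ is a decision tree of logarithmic depth whose leaves are constants or copies of $f_w$.

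The construction thus preserves polynomial-size decision trees, polynomial-size DNFs and $O(\log d)$-juntas. The authors of [BHMS26] ask for natural conditions on a class that bound the gap between the two rates. Being a subclass of one of these three is not such a condition, unless the whole class is efficiently learnable without noise.

## 7 Optimality: Proofs of Theorem 1 and the second part of Theorem 3

Throughout this section $d\le m\le\mathrm{poly}(d)$, and all parameters may depend on $d$.

**Theorem 7.1.** *Let $0\le\eta\le0.49$ and $e^{-\eta m}/3\le\delta\le1/3$, and define $\nu^*$ by (1).*

*(a) Suppose a class has a polynomial-time, $m$-example, $(\varepsilon,\delta)$-learner for $\eta$-malicious noise under a polynomial-time samplable distribution. Then it has a polynomial-time $(\varepsilon+0.001,1/3)$-learner for nasty noise at rate $\Omega(\nu^*)$.*

*(b) Assume $\mathrm{PRF}(\alpha)$ for some $\alpha>0$. For every rate $\nu=\omega(\nu^*)$, some class has a polynomial-time, $m$-example, $(\varepsilon_\eta+0.001,\delta)$-learner for $\eta$-malicious noise under the uniform distribution, but no polynomial-time $(0.49,1/3)$-learner for $\nu$-nasty noise.*

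**Theorem 7.2.** *Assume $\mathrm{PRF}(\alpha)$. Let $\lambda=\max(\eta,\nu)=o(1)$, and suppose that $\omega(\log d)\le\nu m\log(1/\lambda)\le d/2$. Under the uniform distribution, some class has an $m$-example $(\varepsilon_\eta+0.001,1/3)$-learner for $\eta$-malicious noise with time $(1/\lambda)^{o(\nu m)}$. Every $(0.49,1/3)$-learner for this class with $\nu$-nasty noise needs time $(1/\lambda)^{(\alpha-o(1))\nu m}$.*

For $\alpha=1$ this matches Theorem 5.1, which learns the same class in time $(1/\lambda)^{(1+o(1))\nu m}$.

### 7.1 Longer keys at low noise rates

Let $D$ be uniform, and let $X_0$ be the subcube on which the first seven coordinates equal $+1$.

**Proposition 7.3.** *There is a constant $C_0$ with the following property. Let $\lambda=\max(\eta,\nu)\le1/C_0$, let $0<\gamma\le0.1$, and put $g=\nu m/J$. Suppose that*

$$g\ge C_0\gamma^{-2}\log(2J/\delta)\qquad\text{and}\qquad b\le(1-\eta-4\gamma)\,g\log\frac1{C_0\lambda}.\tag{4}$$

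*For every keyed family $\{f_w\}$ with $Jb$-bit keys, there is a keyed family $\{c_w\}$ with $D(c_w\ne f_w^0)\le\nu$ for all $w$. It has an $m$-example $(\varepsilon_\eta+0.001,\delta)$-learner for $\eta$-malicious noise with time $2^b\mathrm{poly}(d)$.*

*Proof.* Take $C_0\ge5600$ sufficiently large, and set

$$p=\frac{128(1-\gamma)\nu}J,\qquad\theta=(1-\eta-4\gamma)g,\qquad n=\lfloor4\lambda m\rfloor.$$

Then $\theta\ge g/2\ge4$ and $pn\le512\lambda g$.

**The class.** Let $M_u=\{x\in X_0:H(u,x)=+1\}$. Define $c_w$ to be $+1$ on the union of $M_u$ over the prefixes $u$ of $w$, and $f_w^0$ elsewhere.

A sum of independent indicators with mean at most $pn$ reaches $\theta$ with probability at most

$$(epn/\theta)^\theta\le(2800\lambda)^\theta\le2^{-\theta}(C_0\lambda)^\theta\le2^{-b-4}.$$

We can therefore fix $H$ satisfying Lemmas 6.3 and 6.4. Each $D(M_u)$ then lies between $(1-\gamma)^2\nu/J$ and $(1-\gamma^2)\nu/J$. In particular $D(c_w\ne f_w^0)\le\nu$.

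**The learner.** Among the first $\lceil(1-\gamma)m\rceil$ examples, let $Z$ consist of the distinct positive examples with points in $X_0$. Abort if $|Z|>n$. Otherwise list the surviving keys, and apply Fact 3.2 using the remaining examples. The learner can fail in three ways, and we bound each by $\delta/3$.

*The set $Z$ is too large.* Every element of $Z$ is corrupted or lies in the target's marked region. Thus $|Z|$ is stochastically dominated by $\mathrm{Bin}(m,2\lambda)$. It exceeds $4\lambda m$ with probability at most $e^{-2\lambda m/3}\le e^{-2g/3}\le\delta/3$.

*The target's key does not survive.* Fix a prefix $u$, and count useful examples as in Proposition 6.5. We have $D(M_u)-m2^{-d}\ge(1-2\gamma)\nu/J$. So the score of $u$ dominates a binomial variable with mean at least $(1-\eta-3\gamma)g$. It falls below $\theta$ with probability at most $e^{-\gamma^2g/4}\le\delta/(3J)$. Sum over the $J$ prefixes.

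*Selection fails.* Since $g\le m$, condition (4) gives $\gamma m\ge\max(C_0\log(2/\delta),\sqrt m)$. Also $\log L=O(\log d)=o(\sqrt m)$. The remaining $\lfloor\gamma m\rfloor$ examples therefore suffice for Fact 3.2, with excess error $0.001$ and failure probability $\delta/3$. ∎

### 7.2 Choosing the parameters

For $\omega(\log d)\le k\le d/2$, let $f_w$ apply the function $F(w,\cdot)$ of $\mathrm{PRF}(\alpha)$ to the last $k$ coordinates.

**Claim 7.4.** *Let $\nu=o(1)$, and obtain $\{c_w\}$ from this family by Proposition 6.5 or 7.3. Under the uniform distribution, every $(0.49,1/3)$-learner for $\{c_w\}$ with $\nu$-nasty noise needs time $2^{(\alpha-o(1))k}$.*

*Proof.* Suppose the time is $T\le2^{\alpha'k}$ infinitely often, for some $\alpha'<\alpha$. Use the algorithm of Lemma 6.6, with $X_0$ empty in the case of Proposition 6.5, and pass the last $k$ coordinates of each query to the oracle. These coordinates are uniform, so $q\le d(T+d)2^{-k}=o(1)$. The advantage is $2/3-o(1)$. The extra factor in the time and the length of the advice are both $\mathrm{poly}(d)=2^{o(k)}$. This contradicts $\mathrm{PRF}(\alpha)$. ∎

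*Proof of Theorem 7.2.* Put $s=\nu m$. Since $s\log(m/s)\ge s\log(1/\lambda)=\omega(\log d)$, we have $s\to\infty$. Take

$$J=\lfloor\sqrt s\rfloor,\qquad\gamma=s^{-1/8},\qquad\delta=1/3,$$

and let $b$ be the largest integer allowed by (4). The first condition of (4) holds because $g\ge\sqrt s$. We obtain

$$k=Jb=(1-o(1))\,s\log(1/\lambda),\qquad k\le d/2,\qquad b=o(k).$$

Proposition 7.3 gives a malicious-noise learner with time $2^b\mathrm{poly}(d)=2^{o(k)}$. Claim 7.4 gives the lower bound. ∎

*Proof of Theorem 7.1(a).* Put $\lambda_0=\max(\eta,1/m)$. It suffices to attain each term of (1) up to a constant factor.

For the second term, apply Theorem 5.1 with

$$\nu=\frac1m\max\left(1,\frac{\log d}{\log(1/\lambda_0)}\right).$$

Here $\nu=o(1)$ and $\max(\eta,\nu)\ge\lambda_0$. Since $1\le\log(1/\lambda_0)\le\log m$, we have $\log\Gamma=O(\nu m\log(1/\lambda_0))=O(\log d)$. The resulting learner runs in polynomial time.

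If $\delta>1/16$, the first term is $O(1/m)$, so it has been attained as well. Otherwise take $\nu=\ln(1/\delta)/(4m)$. Then $\eta m\ge\ln(1/\delta)-\ln3\ge\nu m$, and $\delta e^{2\nu m}=\sqrt\delta\le1/4$. Theorem 4.1(a) applies. ∎

*Proof of Theorem 7.1(b).* Since $\nu\le1$, we have $\nu^*=o(1)$. Hardness at a lower rate implies hardness at a higher one. So we may decrease $\nu$ and assume that $\nu=E\nu^*=o(1)$, where $E\to\infty$ and $E\le\log d$.

Take $J=\lfloor\sqrt E\rfloor$ and $b=\lceil\log d\rceil$. Then $\omega(\log d)\le k=Jb\le d/2$, and

$$g=\frac{\nu m}J\ge\sqrt E\left(\log\frac1\delta+\frac{\log d}{\log(1/\lambda_0)}\right).\tag{5}$$

In particular $g=\omega(\log(2J/\delta))$.

**Case 1: $\eta\ge C_0^{-2}$.** By (5), also $g=\omega(b)$. Proposition 6.5 applies to the first $\lceil m/2\rceil$ examples, with $\eta_0=0.49$ and failure probability $\delta/2$. Since $\log(L/\delta)=o(m)$, the remaining examples suffice for Fact 3.2 with failure probability $\delta/2$.

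**Case 2: $\eta<C_0^{-2}$.** Now $\lambda=\max(\eta,\nu)\le C_0^{-2}$, so $\log(1/(C_0\lambda))\ge\frac12\log(1/\lambda)$. We claim that $g\log(1/\lambda)=\omega(\log d)$. If $\nu\le m^{-1/2}$, then $\lambda\le\sqrt{\lambda_0}$ and the claim follows from (5). Otherwise $g\ge\sqrt m/J=\omega(\log d)$. Hence (4) holds with $\gamma=0.1$, and Proposition 7.3 applies.

In both cases the malicious-noise learner uses $m$ examples and time $2^b\mathrm{poly}(d)=\mathrm{poly}(d)$. By Claim 7.4, every nasty-noise learner needs time $2^{\Omega(k)}=d^{\omega(1)}$. ∎
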